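# On the Phase Margin of Descriptor Compartmental Networks with Reciprocal Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Swarm stability is studied for descriptor compartmental networks with a regular pencil, on a connected graph of $m\ge3$ vertices. The weights are positive and piecewise constant, and the two directions of each edge differ by a factor of at most $K$. Stability under all such weights is governed by a positive phase margin $\theta_K$ for the finite eigenvalues. For every fixed graph,
$$\theta_K\sim\frac{\pi}{2}\,\frac{(m-2)!}{\mathcal E_{m-2}\,(\log K)^{m-2}}\qquad(K\to\infty),$$
where $\mathcal E_1,\mathcal E_2,\ldots=1,1,2,5,16,\ldots$ are the Euler zigzag numbers. The leading term of the worst overshoot is also found when the finite spectrum is real and nonnegative, zero is semisimple, and a single eigenvalue carries the largest nontrivial Jordan block. Three instances illustrate the results.

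## 1. Introduction

The vertices of a compartmental network move only by exchanging substance or information with their neighbors. Cai and Khan [1] characterized the swarm stability of such networks with descriptor dynamics and constant weights. For symmetric connected weights, consensus holds exactly when the finite eigenvalues lie in the open right half plane. They named robustness as a direction for further work. This paper asks how much of that half plane survives when the weights vary in time and the exchange is symmetric only up to a factor $K$.

For scalar states, such reciprocity is known to guarantee convergence, by the work of Moreau [3], Lorenz [4], and Hendrickx and Tsitsiklis [5]. Their arguments use the order or the convex hull of the states, and a nonreal eigenvalue destroys both. Ren [6], Ahn *et al.* [7], and Bhusal and Subbarao [8] studied rotated couplings and phase margins on fixed networks. For switching networks, Valcher and Zorzan [10] treated undirected graphs, Ong and Canyakmaz [11] used dwell time and high gain, and Xi *et al.* [12] gave design criteria for descriptor systems. These works do not determine the margin under bounded asymmetry and unrestricted switching.

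The closest quantitative results come from computer science. Following Brody and Verbin [13], Steinberger [14] showed that a branching program of constant width $w$ and length $T$ detects only coin biases of order at least $(\log T)^{2-w}$; see also [15]. Two ideas used below have antecedents in that field: nested amplification [13, 17], and the iteration of a relative first-order bound [16].

The contributions are threefold. 1) The margin is shown to be positive without any bound on the weights or the switching rate. 2) Its asymptotic value as $K\to\infty$ is determined, and is the same for all connected graphs of a given order $m\ge3$. 3) The overshoot caused by a defective positive eigenvalue is determined to leading order, under the spectral assumptions of Proposition 2.

Section 2 describes the model. Section 3 proves the criteria, Section 4 gives instances, and Section 5 concludes.

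## 2. Problem Description and Preliminaries

### 2.1. Swarm stability

Write $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$. A linear network is swarm stable in the sense of [1] if $\operatorname{diam}x(t)\le C\operatorname{diam}x(0)$ for some $C$ and all solutions. Fix a connected undirected graph $G$ with $m\ge3$ vertices, and let $K\ge1$.

*Definition 1:* Weights $w_{ij}(t)$ are *$K$-reciprocal* if they are piecewise constant, positive on both directions of every edge, zero elsewhere, and satisfy $w_{ij}(t)\le Kw_{ji}(t)$.

*Definition 2:* The *overshoot* $\Gamma_K$ is the supremum of $\operatorname{diam}x(t)$ over all $K$-reciprocal weights, all $t\ge0$, and all solutions with $\operatorname{diam}x(0)\le1$. The network is *robustly swarm stable* if $\Gamma_K<\infty$.

### 2.2. Descriptor compartmental networks

The model is
$$E\dot x_i=F\sum_{j=1}^m w_{ij}(t)(x_j-x_i),\qquad i=1,\dots,m.\tag{1}$$
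The real pencil $(E,F)$ is regular and has at least one finite eigenvalue. Solutions are smooth between switchings, and each $Ex_i$ is continuous.

The standard decomposition [2] turns $(E,F)$ into $(\operatorname{diag}(I,N_f),\operatorname{diag}(F_1,I))$ with $N_f$ nilpotent. Between switchings, the Laplacian $L$ induces an invertible map $\bar L$ modulo constant vectors. The fast differences obey $\bar x=-(\bar L^{-1}\otimes N_f)\dot{\bar x}$, and hence vanish. Only the slow subsystem $\dot x=-(L(t)\otimes F_1)x$ matters. Its coordinates are measured in the norm inherited from (1).

Slow transition matrices are invertible, so weights with ever larger overshoots can be concatenated. Thus $\Gamma_K<\infty$ if and only if (1) is swarm stable for each choice of weights.

Let $\Psi_\lambda$ denote a transition matrix of $\dot x=-\lambda L(t)x$ on $\mathbb C^m$. A Jordan block $\lambda I+J$ of $F_1$ has transition matrix
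$$\sum_{n\ge0}\frac1{n!}\,\partial_\lambda^n\Psi_\lambda\otimes J^n.\tag{2}$$
The *phase margin* $\theta_K$ is the supremum of those $\theta\in[0,\pi/2]$ for which the matrices $\Psi_{e^{\mathrm i\theta}}$ are uniformly bounded modulo constant vectors.

*Lemma 1:* Network (1) is robustly swarm stable if every finite eigenvalue is a semisimple zero, or is nonzero with $|\arg\lambda|<\theta_K$. It is not robustly swarm stable if zero is defective or some nonzero finite eigenvalue has $|\arg\lambda|>\theta_K$.

*Proof:* By rescaling the weights and conjugating, a uniform bound at $e^{\mathrm i\theta}$ holds on both rays $\arg\lambda=\pm\theta$. Each $\Psi_\lambda$ is entire of exponential type, and is stochastic for $\lambda>0$. For $\theta\le\pi/2$, the Phragmén–Lindelöf principle extends the bound to the sector between the rays. Cauchy's estimate then bounds (2) in its interior. Finally, $\operatorname{Re}\lambda<0$ or a defective zero causes divergence already for constant symmetric weights. □

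Define on the real line
$$\alpha_0=\mathbf 1_{[0,\infty)},\qquad \alpha_d(t)=\int_0^{\max(t,0)}\alpha_{d-1}(1-s)\,ds .$$
These functions are nondecreasing, take values in $[0,1]$, and are constant for $t\ge1$. They are 1-Lipschitz for $d\ge1$.

*Lemma 2* (see [18]): $\alpha_d(1)=\mathcal E_d/d!$, where $\sum_d\mathcal E_dx^d/d!=\sec x+\tan x$.

*Proof:* On $[0,1]$, the function $f(t)=\sum_d\alpha_d(t)x^d$ satisfies $f(0)=1$ and $f'(t)=xf(1-t)$. Hence $f(t)=\cos xt+f(1)\sin xt$. Set $t=1$. □

From now on,
$$u=\log K,\qquad \lambda=e^z,\qquad V=\alpha_{m-2}(1)\,u^{m-2},$$
and $o(1)$ refers to $K\to\infty$.

## 3. Swarm Stability under Reciprocal Weights

This section proves that $\theta_KV\to\pi/2$. Lemma 3 constructs destabilizing weights, and Lemmas 4–7 show that no weights do better.

### 3.1. Destabilizing weights

Call a limit of transition matrices, locally uniform on $\operatorname{Re}\lambda>0$, a *move*. Products of moves are moves, and weights may vanish in a move. Long runs give two moves that do not depend on $\lambda$. One averages the states of a connected set. The other *merges* an edge, replacing $x_i$ and $x_j$ by $(x_i+Kx_j)/(K+1)$.

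*Lemma 3:* Let $d=m-2$ and $z=(-u)^{-d}\zeta$. There is a vertex $v$ with the following property. For every $s>0$ and every $y$ in a set whose closure contains $[0,\alpha_d(1)]$, some move preserves the states that are constant off $v$ and multiplies the difference of their two values by
$$\exp(-se^{y\zeta})+o(1),$$
locally uniformly in $\zeta$.

*Proof:* Remove the leaves of a spanning tree one by one, never choosing the neighbor of the leaf just removed. This is possible because a nontrivial tree has two leaves. Number the vertices $v_0,\dots,v_{m-1}$ in reverse order. Then $S_j=\{v_0,\dots,v_j\}$ is connected, and $v_{j+1}$ has a neighbor in $S_{j-1}$ for $j\ge1$.

A *gate of depth $j$* is a move on $S_{j+1}$ that sends the values $a$ on $S_j$ and $b$ at $v_{j+1}$ to $a+p(b-a)$ and $b+r(a-b)$. We claim that for each $t\in(0,1)$ there are gates with
$$p=cK^{-t}\exp\big(y(-u)^jz+o(1)\big),\qquad r=O(1/K),\tag{3}$$
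for bounded $u^jz$, where $c>0$ and $y$ is arbitrarily close to $\alpha_j(t)$.

For $j=0$, run the edge $v_0v_1$ with weights $K/(K+1)$ and $1/(K+1)$ for time $K^{-t}$.

For $j\ge1$, fix a large integer $n$ and a small $\epsilon\in(0,1-t)$. First merge $v_{j+1}$ with its neighbor in $S_{j-1}$, so that $r=1/(K+1)$, and average $S_{j-1}$. Next, for $l=n,n-1,\dots,1$, take a gate of depth $j-1$ with parameter $t_l=1-lt/n-\epsilon$ and data $p_l,y_l$, and apply it $\lceil tu/(np_l(0))\rceil$ times. Finally average $S_j$.

For $z=O(u^{-j})$, the Schwarz lemma and (3) give
$$p_l(z)/p_l(0)=1+y_l(-u)^{j-1}z+o(1/u).$$
So the inner gates multiply the difference between $S_{j-1}$ and $v_j$ by
$$K^{-t}\exp\Big(\frac tn\sum_l y_l\,(-u)^jz+o(1)\Big).$$
Stage $l$ has $O(uK^{t_l})$ gates, and during it the difference is $O(K^{-t+lt/n})|b-a|$. It therefore displaces $v_j$ by only $O(uK^{-t-\epsilon})|b-a|$. This proves (3), with $y$ approximating the integral that defines $\alpha_j(t)$.

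Now take $v=v_{m-1}$ and apply a gate of depth $d$ exactly $\lceil s/p(0)\rceil$ times. □

### 3.2. Estimates on bounded horizons

In this subsection $m\ge2$, and $\kappa\ge1$ is fixed. All intervals have length at most $K^\kappa$. The weights are $K$-reciprocal on the complete graph, with $K^{-3\kappa}\le w_{ij}\le2$. These restrictions are removed in Lemma 7.

Let $P^z[s,t]$ solve $\partial_tP^z=-e^zP^zL(t)$ with $P^z[s,s]=I$. Up to time reversal, these are the matrices $\Psi_{e^z}$. The superscript is omitted when $z=0$, in which case they are the transition probabilities of a Markov chain. Absolute values and inequalities of matrices are entrywise, and $\|\cdot\|$ is the maximal absolute row sum.

Let $\wedge^k$ denote the matrix of $k\times k$ minors, and put $\rho_k(I)=\|\wedge^kP(I)\|$. This quantity is continuous in the endpoints, submultiplicative, and at most 1. Also $\rho_m(I)=\exp(-\int_I\operatorname{tr}L)$.

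Fix $2\le k<m$, and set
$$e^{-D_0}=m^{-m}/4,\qquad c_0=e^{-D_0}/m!,\qquad q=1-c_0^2.$$
Let $W=O(u)$ be the least integer with $q^W\le K^{-6\kappa}$. Let $\eta>0$ be small, and put $\beta=\eta^{1/4}$.

A *cell* is an interval with $\rho_{k+1}=e^{-D_0}$. A *piece* is a union of consecutive cells on which $\rho_k\ge e^{-\eta}$. Greedy cutting divides an interval with $\rho_k\ge e^{-D}$ into at most $D/\eta+1$ pieces, and as many remainders with $\rho_{k+1}\ge e^{-D_0}$.

Consider a piece with cell matrices $P_1,\dots,P_N$. Write $P_{s,t}=P_{s+1}\cdots P_t$, and let $X_0,\dots,X_N$ be the chain at the cell boundaries. Cells have length bounded below, so $N\le CK^\kappa$ and $P_{0,N}\ge K^{-3\kappa}/C$.

Choose $k$ initial states whose row of $\wedge^kP_{0,N}$ attains $\rho_k$. Let $\mathbb P^a$ be the law of the chain from the $a$th of them, and $\mu_t^a$ its distribution at time $t$. The states in $H_t^a=\{i:\mu_t^a(i)\ge\beta\}$ are *heavy*, and the states in no $H_t^a$ are *light*. Choose a *hub* $o_t^a$ with $\mu_t^a(o_t^a)\ge1/m$.

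*Lemma 4:* For small $\eta$, with constants depending only on $m$:

1) The sets $H_t^a$ are disjoint, and $\mu_t^b\le C\sqrt\eta$ on $H_t^a$ for $b\ne a$.

2) For $t<N$, each state $i$ has a *label* $\ell_t(i)=a$ with $P_{t+1}(i,o_{t+1}^a)\ge c_0$. States of $H_t^a$ have label $a$.

3) The numbers $\chi_t=\sum_a\mathbb P^a\big(\ell_t(X_t)\ne\ell_{t-1}(X_{t-1})\big)$ satisfy $\sum_t\chi_t\le C\sqrt\eta$.

4) From any state, the next state is light with probability at most $e^{-D_0}+C\beta$.

*Proof:* Independent samples from $\mu_N^1,\dots,\mu_N^k$ are distinct with probability at least $\rho_k\ge1-\eta$. Thus $\mu_N^a(j)\mu_N^b(j)\le\eta$ for $a\ne b$. Assign each final state $j$ to an index maximizing $\mu_N^a(j)$. Let $Z_t(i)\in\mathbb R^k$ be the law of the final index given $X_t=i$. Then
$$\sum_i\mu_t^a(i)\,\|Z_t(i)-e_a\|_1\le2m\sqrt\eta .$$
Hence $\|Z_t-e_a\|_1\le2m\beta$ on $H_t^a$, and 1) follows.

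Suppose that $i$ has no label, and choose $j$ with $P_{t+1}(i,j)\ge1/m$. Consider the minor with rows $\mu_{t+1}^1,\dots,\mu_{t+1}^k,P_{t+1}(i,\cdot)$ and columns $o_{t+1}^1,\dots,o_{t+1}^k,j$. Its diagonal entries are at least $1/m$, and its entries below the diagonal are at most $c_0$. So it is at least $3e^{-D_0}$, whereas the Cauchy–Binet formula bounds it by $e^{-D_0}$. Labels therefore exist. A label $b$ forces $Z_t(i)_b\ge c_0/2$, which identifies the labels of heavy states.

For 4), use the same rows, with the columns summed over $H^1_{t+1},\dots,H^k_{t+1}$ and over the light states. The first $k$ rows become $(I,0)+O(\beta)$, and the determinant is again at most $e^{-D_0}$.

Under $\mathbb P^a$, the martingale $Z_t(X_t)$ has expected quadratic variation at most $2m\sqrt\eta$. If it is farther than $1/4$ from $e_{\ell_t(X_t)}$, its next increment exceeds $1/8$ with probability at least $c_0$. A label change between two times at which it is within $1/4$ gives an increment exceeding $1/2$. This proves 3). □

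By 2), the chain avoids all hubs for $n$ steps with probability at most $q^n$. The same bound holds for two independent copies keeping equal labels for $n$ steps without meeting. A chain started from $o_t^a$ has law at most $m\mathbb P^a$, and one started in $H_t^a$ has law at most $\beta^{-1}\mathbb P^a$.

Put $t^+=\min(t+W,N)$. Let $\psi_t$ be the probability, given $X$, that an independent copy branching from $X_{t-1}$ fails to meet $X$ at times $t,\dots,t^+$. For a chain started at a hub before time $t$,
$$\mathbb E\psi_t\le\bar\psi_t:=q^{t^+-t}+2m\sum_{t\le s<t^+}\chi_s,\qquad \sum_t\bar\psi_t\le C(1+W\sqrt\eta).\tag{4}$$
If $|P_t^z-P_t|\le\varepsilon P_t$, then
$$\big|(P_t^z-P_t)P_{t,N}\big|(i,j)\le2\varepsilon\,\mathbb E[\psi_t;X_N=j\mid X_{t-1}=i].\tag{5}$$
Indeed, $P^z_t-P_t$ has zero row sums, so the left side is at most
$$\varepsilon\sum_{i',i''}P_t(i,i')P_t(i,i'')\,|P_{t,N}(i',j)-P_{t,N}(i'',j)|.$$
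Pairs of paths that meet cancel in the last difference, and (5) follows by symmetry. We shall combine (5) with the identity
$$P^z_{0,N}-P_{0,N}=\sum_tP^z_{0,t-1}(P_t^z-P_t)P_{t,N}.\tag{6}$$

*Lemma 5:* Let $2\le k\le m$, $d=m-k$ and $D>0$. There is $C$ such that, for large $K$, the conditions $\rho_k(I)\ge e^{-D}$ and $|z|u^d\le1/C$ imply
$$|P^z(I)-P(I)|\le C|z|u^dP(I).$$

*Proof:* Let $k=m$, so that $\int_I\operatorname{tr}L\le D$. Expand $P^z(i,j)$ over jump sequences. Let $\Sigma$ be the sum, over self-avoiding sequences from $i$ to $j$, of the time-ordered integrals of their weight products. Then $P(i,j)\ge e^{-D}\Sigma$. Every sequence contains a self-avoiding one, and for $|z|\le1$, inserting $n$ further jumps contributes at most $(eD)^n/n!$. Hence $|P^z|\le CP$, and the Schwarz lemma applies.

Now use downward induction on $k$. It suffices to treat a piece, with a fixed small $\eta$. Its cells satisfy (5) with $\varepsilon=C|z|u^{d-1}$. We claim that
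$$\mathbb E\Big[\sum_t\psi_t;X_N=j\,\Big|\,X_0=i\Big]\le Cu\,P_{0,N}(i,j).\tag{7}$$

Paths avoiding the hubs for $W$ consecutive steps contribute at most $N^2q^W\le CP_{0,N}(i,j)$. On any other path, let $s_a$ and $s_a'$ be the first and last times with $X_t=o_t^a$. All but $CW$ indices $t$ satisfy $[t-1,t^+]\subset[s_a,s_a']$ for some $a$.

Given $s_a=s$, $s_a'=s'$ and $X_N=j$, this segment is the chain from $o_s^a$ conditioned to end at $o_{s'}^a$. By Lemma 4, the latter event has probability at least $c_0/2$. By (4), the segment contributes at most $(2/c_0)\sum_t\bar\psi_t\le Cu$ in conditional expectation. This proves (7).

By induction on $N$, assume $|P^z_{0,t-1}|\le2P_{0,t-1}$ for $t\le N$. Then (5)–(7) give $|P^z_{0,N}-P_{0,N}|\le C|z|u^dP_{0,N}$, which closes the induction. □

The next lemma needs one more notion. A *test* on $I=[t_0,t_1]$ consists of probability rows $\sigma^1,\dots,\sigma^{k-1}$ and two states $i,j$. Put
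$$\sigma_t^a=\sigma^aP[t_0,t],\qquad x_t=P[t,t_1]e_j,\qquad \omega=\sum_a\sigma_{t_1}^a(j).$$
The test has *defect at most $\Delta$* if $\sigma_{t_1}^a(B^a)\ge1-\Delta$ for some disjoint sets $B^a$ not containing $j$. A time $t$ is *$c$-full* if $x_t\ge c$ at $m-k+1$ or more states.

*Lemma 6:* Let $2\le k\le m$, $d=m-k$ and $z=(-u)^{-d}\zeta$. Given $A,D,\epsilon,c_1>0$, there are $C,c',\Delta>0$ such that the following hold for large $K$, on every interval with $\rho_k(I)\ge e^{-D}$.

(a) There is a measure $\nu\ge0$ on $[0,\alpha_d(1)]$, of mass at most $-\log\rho_k(I)$, such that for $|\zeta|\le A$,
$$\|P^z\|\le C,\qquad\Big\|\wedge^kP^z-\exp\Big(\int(1-e^{y\zeta})\,d\nu(y)\Big)\wedge^kP\Big\|\le\epsilon .$$

(b) For a test with defect at most $\Delta$ and $P(i,j)\ge c_1$, the number $g=-\partial_\zeta\log P^z(i,j)|_{\zeta=0}$ satisfies
$$-\epsilon\le g\le D\,\alpha_d(1+\epsilon+u^{-1}\log\omega)+\epsilon .$$
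Moreover, $g\le\epsilon$ if there is no $c'$-full time.

*Proof:* We first relate (b) to (a). Multiply $P^z$ by the rows $\sigma^1,\dots,\sigma^{k-1},e_i^T$ and the columns $\mathbf 1_{B^1},\dots,\mathbf 1_{B^{k-1}},e_j$. On a small fixed $\zeta$-disc, Lemma 5 gives $|P^z|\le2P$, so the resulting determinant is $P^z(i,j)+O(\Delta)$. If (a) holds with error $\epsilon'$, Cauchy's estimate yields
$$g=\int y\,d\nu+O\big((\Delta+\epsilon')/c_1\big).\tag{8}$$

For $k=m$, part (a) is exact with $\nu=(\int_I\operatorname{tr}L)\delta_1$, and $t_1$ is a 1-full time. The sets $B^a$ are the single states other than $j$, and the chain stays put with probability at least $e^{-D}$. So the weights out of these states integrate to $O(\Delta)$, and those into $j$ integrate to $O(\omega)$. Reciprocity gives $\int_I\operatorname{tr}L\le C(\Delta+K\omega)$, and (8) proves (b).

Let $k<m$, and assume the lemma for $k+1$. Choose parameters in the following order:

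- a small $\xi>0$;
- $c_\xi>0$ such that $K^\kappa2^W(mc_\xi)^{\xi u}\to0$;
- the constants $c'',\Delta''$ given by the lemma for $k+1$ with $(D,\epsilon,c_1)=(D_0,\xi,c_\xi)$;
- $\eta$, so that $\beta$ is sufficiently small compared with $\xi,c_1,c'',\Delta''$;
- a sufficiently small $\Delta$.

In Steps 1–5, constants are independent of these choices. Steps 1–4 concern one piece. By Lemma 5, its cells satisfy $|P_t^z-P_t|\le(C/u)P_t$.

*Step 1: an absolute bound.* Put $t^-=\max(0,t-1-W)$. Then $|P^z_{t^-,t-1}|\le CP_{t^-,t-1}$. By (4) and (5), the $t$th term of (6) has norm at most
$$Cu^{-1}\|P^z_{0,t^-}\|\,(q^{t-1-t^-}+\bar\psi_t).$$
Summing, and using induction on $N$, gives for small $\eta$ and large $K$
$$\|P^z_{0,t}-P_{0,t}\|\le C\sqrt\eta\qquad(t\le N).\tag{9}$$
With one fixed $\eta$, this also proves $\|P^z(I)\|\le C$.

*Step 2: reduction to $k$ states.* Let $n_0=\lfloor u^{1/4}\rfloor$. On at most $4n_0^2$ cells, and on a remainder, $P^z=P+o(1)$, and we take $\nu=0$. So assume $N>4n_0^2$.

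Let $R_t$ select the $k$ hub rows. The hub columns of $R_0P_{0,n_0}$ form a matrix with bounded inverse, and $\|\wedge^{k+1}P_{0,n_0}\|\le e^{-D_0n_0}$. Taking Schur complements gives a bounded matrix $\Lambda$ with
$$P_{0,n_0}=\Lambda R_0P_{0,n_0}+o(1).\tag{10}$$

Let $h_t(i,a)$ be the probability, from $X_t=i$, that the first heavy state visited at a time $\ge t$ has index $a$. If none is visited, count the index as 1. Choose $s\in[N-2n_0^2,N-2n_0]$ with $\sum_{s<t<s+2n_0}\chi_t\le C/n_0$. With probability $1-o(1)$, a chain started at time $s$ reaches some $H^a$ within $n_0$ steps, and then meets a copy started from $o_s^a$. Thus $P_{s,N}=h_sR_sP_{s,N}+o(1)$.

With $M^z=R_0P^z_{0,s}h_s$, it follows that
$$R_0P^z_{0,N}=M^zR_sP_{s,N}+o(1),\qquad P^z_{0,N}=\Lambda M^zR_sP_{s,N}+o(1).$$
Put $Q^z=\operatorname{tr}(I-M^z)$. The matrix $M$ is stochastic, and Lemma 4 gives $Q\le C\sqrt\eta$. Hence $\det M=1-Q+O(Q^2)$. The first formula gives $\rho_k\le\det M+o(1)$ for the piece. Consequently,
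$$Q\le-\log\rho_k+O(\eta^2)+o(1),\qquad \wedge^kP^z_{0,N}=\frac{\det M^z}{\det M}\wedge^kP_{0,N}+o(1).\tag{11}$$

*Step 3: an expansion with positive coefficients.* Set $h_s^z=h_s$. For $t<s$, let $h^z_t$ have row $e_a^T$ on $H_t^a$, and agree with $P^z_{t+1}h^z_{t+1}$ on light states. Telescoping gives
$$M^z-I=\sum_{t<s}R_0P^z_{0,t}\,(P^z_{t+1}h^z_{t+1}-h^z_t).\tag{12}$$
The last factor has zero row sums, and its light rows vanish.

An *excursion* $\gamma$ consists of a path $j_0,\dots,j_n$ and a destination $b$. The path starts in $H_t^a$, with $t<s$ and $a\ne b$, and stops at the next heavy state or at time $s$. Its weight is
$$p(\gamma)=(\mu_t^a-\mu_t^b)(j_0)\;\prod_{l=1}^nP_{t+l}(j_{l-1},j_l)\;h_{t+n}(j_n,b).$$
The first factor lies between $\beta/2$ and $\mu_t^a(j_0)$. Let $\Pi^z(\gamma)$ be the product of the ratios $P^z_{t+l}/P_{t+l}$ along the path. From (9) and (12),
$$Q=\sum p,\qquad Q^z=\sum p\,\Pi^z\,(1+O(\beta)),\qquad\|M^z-I\|\le\frac C\beta\sum p\,|\Pi^z| .\tag{13}$$

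Excursions with $n>W$ contribute $O(Nq^W)=o(1)$ to these sums, and are discarded. For the others, Lemma 5 gives
$$\Pi^z(\gamma)=e^{y(\gamma)\zeta+o(1)},\qquad y(\gamma)=\frac1u\sum_lg_l,\qquad|g_l|\le C,$$
where $g_l$ is the derivative in (b), at level $k+1$, of the $l$th step.

*Step 4: the size of $y(\gamma)$.* By Lemma 4 and the choice of $\beta$, the probability of $l\le W$ consecutive light states is at most
$$e^{-D_0l}K^{\xi/2}.\tag{14}$$
Discard the following excursions. Each family has total weight $o(1)$.

- Those with at least $\xi u$ steps of probability below $c_\xi$. Their weight is at most $mN2^W(mc_\xi)^{\xi u}$.
- Those with at least $\xi u$ steps that are not contained in $[W,N-W]$. Their weight is at most $CWq^{\xi u}$.
- Those with a label change followed by at least $\xi u$ steps. Their weight is at most $Cq^{\xi u}\sum_t\chi_t$.
- Those contained in $[W,N-W]$ in which some light $j_l$ has the initial label $a$ and $\sum_b\mu^b_{t+l}(j_l)>e^{-D_0l}K^\xi$. A label change must follow within $W$ steps. By (14), their weight is at most $CW^2K^{-\xi/2}\sum_t\chi_t$.

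Call a step of a remaining excursion *regular* if it has probability at least $c_\xi$ and is followed by at least $\xi u$ steps. At most $2\xi u+1$ steps are not regular. A regular step ends at a light state with the initial label.

The endpoints of a regular step and the rows $\mu^1,\dots,\mu^k$ form a test on its cell. This test has defect at most $m\beta$, and $\omega\le e^{-D_0l}K^\xi$. The induction hypothesis gives
$$-\xi\le g_l\le D_0\,\alpha_{d-1}(1+2\xi-D_0l/u)+\xi .$$
Let $l^*$ be the last regular step with $g_l>\xi$, or 0 if there is none. Summation gives
$$-C\xi\le y(\gamma)\le\alpha_d(D_0l^*/u)+C\xi .\tag{15}$$

*Step 5: proof of (a).* For each remaining excursion, place mass $p(\gamma)$ at the point of $[0,\alpha_d(1)]$ nearest to $y(\gamma)$. Call the resulting measure $\nu$. By (11) and (13), $\det M^z=1-Q^z+O(\eta^{3/2})+o(1)$. Therefore
$$\frac{\det M^z}{\det M}=\exp\Big(\int(1-e^{y\zeta})\,d\nu\Big)+O(\xi\eta)+o(1).$$

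Multiply (11) over the $O(1/\eta)$ pieces and remainders, and add their measures. Each factor has norm at most $1+C\eta$, so the total error is $O(\xi)+o(1)$. By submultiplicativity, the total mass exceeds $-\log\rho_k(I)$ by at most $O(\eta)+o(1)$. Scaling it down proves (a).

*Step 6: proof of (b).* Fix a test on $I$. We show that its $\omega$ restricts $l^*$. Constants $C'$ may depend on all parameters except $\Delta$ and $K$. Only excursions within $[W,N-W]$ need attention.

By (10), at these times each $\sigma_t^a$ is a fixed bounded combination of the $\mu_t^b$, up to $o(1)$, with coefficients summing to $1+o(1)$. So for some $b$ we have $\sigma_t^a\ge\mu_t^b/(2k)$ on $H_t^b$. From these states the chain ends in $B^a$ with probability at least $1-2k\Delta/\beta$. Distinct $a$ thus give distinct $b$, and we renumber so that $b=a$. In particular,
$$x_t\le2k\Delta/\beta\quad\text{on }H_t^a,\ a<k.$$

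The product $\mu_t^bx_t$ does not depend on $t$, and coupling gives $x_t=\mu_t^bx_t+O(\beta)$ on $H_t^b$. Also $\max x_t\ge c_1$ at all times. Hence (10) forces $x_t\ge c_2:=c_1/C$ on $H_t^k$.

For $a<k$, consider under $\sigma^a$ the conditional probability of ending outside $B^a$. This martingale lies in $[0,1]$ and has mean at most $\Delta$. Each excursion from $H^a$ raises it from below $c_2/2$ to at least $c_2$. By the upcrossing inequality, these excursions have weight at most $C'\Delta\le\xi\eta$. Discard them.

Consider a regular step with $g_l>\xi$ in an excursion from $H^k$. Its endpoint $j_l$ has label $k$, so $x\ge c_0c_2$ there. By induction, its cell contains a time at which $m-k$ states reach $j_l$ with probability at least $c''$. The most likely state under $\mathbb P^k$ at that time reaches $j_l$ with probability at most $m\beta<c''$, so it is a further state. It reaches $H^k$ with probability at least $1/2$. That time is therefore $c'$-full for our test, with $c'=c_0c_2c''$. If there is no $c'$-full time, every remaining excursion thus has $l^*=0$.

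It remains to use reciprocity. In continuous time, let $f(t)$ be the $k$th smallest entry of $x_t$, and let $U=\{t:f(t)>c'/2\}$. The most likely states of $\sigma_t^1,\dots,\sigma_t^{k-1}$ are distinct, have mass at least $1/m$, and satisfy $x_t\le m\Delta$. On $U$ they form a locally constant set $B$. Differentiating $\sum_{a,i'}\sigma_t^a(i')x_t(i')^2$ gives
$$\int_I\sum_{a,i',i''}\sigma_t^a(i')\,w_{i'i''}\,\big(x_t(i'')-x_t(i')\big)^2dt\le\omega .$$
Write $w(B,B^c)$ for the total weight from $B$ to its complement. Then
$$\int_Uw(B,B^c)\,dt\le C'\omega,\qquad\text{and hence}\qquad\int_Uw(B^c,B)\,dt\le C'K\omega .$$
On $U$ we have $\dot f\le w(B^c,B)$ almost everywhere. So $f$ passes between $c'/2$ and $c'$ at most $C'(1+K\omega)$ times.

Let cell $r$ contain a $c'$-full time, and let $I_r$ consist of it and the next $W$ cells. Start the chain at the end of cell $r$, in a state with $x\ge c'$. Let $p_r$ be the largest probability of reaching $x\le c'/2$ during $I_r$. If $I_r\subset U$, then $p_r\le\int_{I_r}w(B^c,B)\,dt$. Otherwise $I_r$ contains one of the passages just counted. Hence $\sum_rp_r\le C'W(1+K\omega)$.

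By (14), the excursions with $l^*=l\ge1$ have weight at most $C'W(1+K\omega)e^{-D_0l}K^{\xi/2}$. After discarding weight $o(1)$, we therefore have
$$D_0l^*\le\max(u+\log\omega,0)+\xi u .$$
By (15), Step 5 can now be carried out with $\nu$ supported on $[0,\alpha_d(1+u^{-1}\log\omega)]$. If there is no $c'$-full time, it can be carried out with $\nu$ supported at 0. For small $\xi$, formula (8) proves (b). □

### 3.3. Criteria on the infinite horizon

Define
$$b_n=\sup_\nu\Big|\frac{d^n}{d\zeta^n}\exp\Big(-\int_0^1e^{y\zeta}d\nu(y)\Big)\Big|_{\zeta=0},$$
the supremum being over finite positive measures on $[0,1]$. These constants are positive and finite.

*Lemma 7:* Fix $\epsilon\in(0,1)$. For large $K$, all transition matrices satisfy $\|\Psi_{e^z}\|\le C$ on the disc $|z|V\le\pi/2-\epsilon$, with $C$ independent of $K$. Moreover, for each $n\ge1$, the matrix $\partial_z^n\Psi_{e^z}|_{z=0}$ multiplies the diameter of vector-valued states by at most $(b_n+o(1))V^n$.

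*Proof:* First keep the restrictions of Section 3.2. Cut the interval greedily into $N$ blocks with $\rho_2=e^{-1}$, and a remainder. On the disc, $\operatorname{Re}e^{y\zeta}$ is bounded below by a positive constant for $0\le y\le\alpha_{m-2}(1)$. So Lemma 6(a) gives $\|\wedge^2P^z\|\le e^{-c}$ on each block, with $c>0$.

Since $\wedge^2P^z(\mathbf 1\wedge x)=\mathbf 1\wedge P^zx$, the whole interval multiplies diameters by at most $Ce^{-cN}$. Each block changes a state by at most $C$ times its diameter, so $\|P^z\|\le C$.

For large $N$, Cauchy's estimate gives the derivative bound. For bounded $N$, multiply the formulas of Lemma 6(a). Modulo constant vectors,
$$P^z=\exp\Big(\int(1-e^{y\zeta})d\nu\Big)P+o(1).$$
The stochastic matrix $P$ contracts diameters by its Dobrushin coefficient, which is at most $\rho_2\le\exp(-\int d\nu)$. Cauchy's estimate again gives the derivative bound.

These conclusions extend to weights in $[0,1]$ on horizons at most $K^\kappa$. Indeed, adding $K^{-3\kappa}$ to every weight changes the matrices by $O(K^{-2\kappa})$, and $\kappa$ may be enlarged at will.

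To remove the horizon, let $L_e$ be the Laplacian of one edge with weights $K/(K+1)$ and $1/(K+1)$, in either orientation. Every $K$-reciprocal Laplacian is $\sum c_eL_e$ with $c_e\ge0$. For a small fixed $\delta>0$,
$$e^{-\lambda tL}=e^{-t\sum c_e/\delta}\exp\Big(\frac t\delta\sum c_e(I-\lambda\delta L_e)\Big).$$
So $\Psi_\lambda$ is an average of *words* in the letters $I-\lambda\delta L_e$, with coefficients independent of $\lambda$.

Since $L_e^2=L_e$, each letter equals $\exp(-\tau e^{z'}L_e)$, where $\tau=-\log(1-\delta)$ and $z'=z(1+O(\delta))$. The bounds above, used with $\epsilon/2$, thus apply to words of length $K^{O(1)}$. The derivative bound gains a factor $1+O(\delta)$.

We claim that for each $p>0$, every word is within $K^{-p}$ on the disc of a word of length $K^{O(1)}$ whose edges have the same connected components. Use induction on the number of vertices. A disconnected word is handled on each component. Split a connected word into minimal connected segments and a disconnected remainder. A segment without its last letter is disconnected. So each segment, and the remainder, can be shortened with error $K^{-p-m-2}$.

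Short words are uniformly bounded. By telescoping, a run of at most $\lceil K^m\rceil$ segments is within $CK^{-p-2}$ of a short word, and is itself bounded.

At $z=0$, any $m-1$ connected segments give a matrix with all entries at least $(\delta/(K+1))^{m-1}$, by the support argument of [3, 4]. Namely, the support of a column grows whenever an edge crosses its boundary. The least positive entry can decrease only then, and by a factor no smaller than $\delta/(K+1)$.

Since $\rho_2$ is at most twice the Dobrushin coefficient, a shortened run of $\lceil K^m\rceil$ segments contains at least $cK$ blocks. The original run therefore multiplies diameters by at most $CK^{-p-2}$ on the disc. The whole word then differs from its first run by at most $CK^{-p-2}$, which proves the claim.

Both bounds now pass to all words, and to their averages. Let $\delta\to0$ in the derivative bound. □

*Proposition 1:* Let $G$ be connected, with $m\ge3$ vertices. Then $\theta_K>0$ for every $K\ge1$, and
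$$\lim_{K\to\infty}\theta_K\,(\log K)^{m-2}=\frac{\pi\,(m-2)!}{2\,\mathcal E_{m-2}} .$$

*Proof:* Lemma 7 gives $\theta_KV\ge\pi/2-\epsilon$ for large $K$. Since $\theta_K$ is nonincreasing in $K$, it is always positive.

Conversely, take $z=\mathrm i(\pi/2+\epsilon)/V$ and $y$ close to $\alpha_{m-2}(1)$ in Lemma 3. Then $\operatorname{Re}e^{y\zeta}<0$, so for large $K$ the move multiplies a difference by a factor of modulus greater than 1. Repeating it gives unbounded diameters. Hence $\theta_KV\le\pi/2+\epsilon$. Lemma 2 completes the proof. □

*Remark 1:* For constant weights, the Dmitriev–Dynkin bound [9] and the criterion of [1] allow every phase below $\pi/m$, whatever $K$ is. The collapse of the margin is caused entirely by time variation.

*Remark 2:* The number $\alpha_d(1)$ is the volume of $\{s\in[0,1]^d:s_j+s_{j+1}\le1\}$. In the proof, each vertex beyond the second provides one stage of phase amplification, and consecutive stages must share the available asymmetry $\log K$.

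*Proposition 2:* Let $G$ be as above. Suppose that the finite eigenvalues are real and nonnegative, and that zero, if present, is semisimple. Suppose also that the largest Jordan block size $r\ge2$ occurs at only one eigenvalue $\lambda$. With $N_s$ the nilpotent part of $F_1$,
$$\Gamma_K\sim\frac{b_{r-1}\,\|N_s^{r-1}\|}{(r-1)!\,\lambda^{r-1}}\left(\frac{\mathcal E_{m-2}}{(m-2)!}(\log K)^{m-2}\right)^{r-1}\qquad(K\to\infty).$$
Here the norm is the operator norm on the slow coordinates. The first constants are $b_1=1/e$ and $b_2=(2+\sqrt5)e^{-(3+\sqrt5)/2}$.

*Proof:* Rescale the weights separately for each positive eigenvalue. By Lemma 7, all terms of (2) of order below $r-1$ contribute $O(V^{r-2})$. Up to the same error, the remaining term is
$$\frac{1}{(r-1)!\,\lambda^{r-1}}\;\partial_z^{r-1}\Psi_{\lambda e^z}\big|_{z=0}\otimes N_s^{r-1}.$$
Lemma 7 gives the upper bound.

For the lower bound, choose a finitely supported measure that nearly attains $b_{r-1}$, and concatenate the corresponding moves of Lemma 3. Start with zero off $v$ and, at $v$, a unit vector attaining $\|N_s^{r-1}\|$. Locally uniform convergence implies convergence of the derivatives, which gives the matching constant.

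Finally, let $\nu$ have mass $s$ and first two moments $m_1,m_2$. Then $b_1=\sup e^{-s}m_1=1/e$. Also $m_1^2/s\le m_2\le m_1\le s$, so
$$-\tfrac14\le m_1^2-m_2\le\max(s^2-s,0).$$
Thus $b_2=\sup e^{-s}|m_1^2-m_2|$ is attained at $\nu=s\delta_1$ with $s=(3+\sqrt5)/2$. □

## 4. Numerical Instances

The following instances are evaluated in closed form.

In the first instance, $G$ is the path $2-1-3$, and
$$E=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad F=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&1\end{bmatrix}.$$
The finite eigenvalues are $1\pm\mathrm i$. Laplacians on a tree have real spectrum, so every constant choice of weights gives consensus.

Put $\varepsilon=1/(K+1)$ and start with $x_1=x_2$. Merge the edge $\{1,3\}$ with vertex 1 moving most. Run $w_{12}=1-\varepsilon$, $w_{21}=\varepsilon$ for time $\pi$. Then merge $\{1,2\}$ with vertex 2 moving most. The diameter is multiplied by
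$$(1-\varepsilon)\big(1-\varepsilon+(1-2\varepsilon)e^{-\pi}\big),$$
which is about $1.022$ for $K=99$. By continuity of eigenvalues, some periodic $99$-reciprocal weights make the network diverge.

In the second instance, $G$ is any connected graph, and Proposition 1 gives these limits.

| $m$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\lim\theta_K(\log K)^{m-2}$ | $\pi/2$ | $\pi$ | $3\pi/2$ | $12\pi/5$ | $15\pi/4$ |

In the third instance, keep $E$ and replace the upper left block of $F$ by $\begin{bmatrix}1&1\\0&1\end{bmatrix}$. On every connected graph with five vertices, the network is robustly swarm stable for each $K$. Its Euclidean overshoot is asymptotic to $(\log K)^3/(3e)$.

## 5. Conclusion

Under reciprocal time-varying weights, the half plane that governs symmetric descriptor compartmental networks shrinks to a sector of positive angle. As the asymmetry grows, the leading term of this angle depends only on the number of vertices, through the Euler zigzag numbers. The same scale governs the overshoot of a defective positive eigenvalue. The exact margin at finite $K$, stability on the boundary rays, and the extension to cut-balanced weights are not settled here.
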